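# What Monotone Least Squares Learns in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gamarnik's quadratic optimization algorithm for monotone regression when the dimension $d$ grows with the sample size $n$. For inputs with independent continuous coordinates, put $a=\sqrt{2\pi d/e}\,n^{-1/d}$ and $p=2\Phi(a/2)-1$. We prove that the worst-case squared error of the algorithm is $p+o(1)$, and that the expected number of monotone labelings of the sample with $m$ labels is $(1+(m-1)p+o(1))^n$. In every model with non-vanishing noise, the algorithm is consistent if and only if $n^{1/d}/\sqrt d\to\infty$. At the threshold, in two natural families of models, it converges to an explicit wrong function: a conditional expectile in one, and a logistic function with coefficients distorted by a logarithmic barrier in the other. In particular, when trained on coin flips it returns a non-constant logistic model. The learning curve extends to correlated Gaussian inputs.

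## 1 INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times[0,1]$ satisfying

$$Y=f(X)+\psi,\qquad E[\psi\mid X]=0,$$

where the unknown function $f$ is non-decreasing in each coordinate. Gamarnik [1] estimates $f$ by least squares under the monotonicity constraints. His analysis rests on the *labeling number*, which counts the order-preserving assignments of $m$ labels to the sample. If its expectation is subexponential in $n$, the algorithm is consistent.

The paper [1] treats $d\le2$. As $d$ grows, fewer sample points are comparable and the constraints weaken. How large must $n$ be for the expected labeling number to become subexponential? And what does the algorithm learn when the sample is not quite that large?

Earlier work leaves both questions open. Gamarnik and Gaudio [2] bounded the labeling number in every dimension and obtained consistency for $n=e^{\omega(d^2)}$. For fixed $d\ge 2$, Han, Wang, Chatterjee and Samworth [3] showed that least squares attains the minimax rate $n^{-1/d}$ up to logarithmic factors, with constants depending on $d$. Other algorithms learn $\{0,1\}$-valued monotone concepts under product distributions to fixed accuracy from $\exp(\tilde O(\sqrt d))$ examples [4], [5], [6].

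The closest combinatorial results concern antichains. For fixed $d$, Brightwell [7] placed the size of the largest antichain in a uniform sample between $(\sqrt d/2-C)n^{1-1/d}$ and $4dn^{1-1/d}$. This suggests a threshold somewhere between $d^{d/2}$ and $d^d$. Also for fixed $d$, Elvey Price and Park [8] used Gaussian coordinates to prove that a sample conditioned to be an antichain concentrates on the surface $\sum_k\Phi^{-1}(x_k)=0$, where $\Phi$ is the standard normal distribution function. The same sum governs our results. In growing dimension, the height and the Pareto points of the sample were studied in [9], [10]. Kohayakawa and Kreuter [11] found the width of very sparse random subsets of the Boolean lattice, a discrete relative of our regime.

We answer both questions. Section 2 fixes the model. In Section 3 we determine the exponential growth rate of the expected labeling number and the worst-case error of the algorithm, for all sample sizes as $d\to\infty$. The transition occurs at $n=(\Theta(d))^{d/2}$. Thus an estimator that is nearly optimal in each fixed dimension needs $\exp((\frac12+o(1))d\log d)$ examples for concepts that can be learned from $\exp(\tilde O(\sqrt d))$. In Sections 4 and 5 we compute the function that the algorithm returns at the transition.

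The proofs borrow three ideas. The first is the greedy selection of Kleitman and Winston [12], whose descendants were applied to random antichains in [13]. The second is sample compression [14]. The third is to bound the boundary of a monotone set by moving mass upward through it; see [15] for this idea on grids and for its history. We add a random shift that is exactly matched to the spacing of the sample, and a sparsification lemma for unions of orthants.

## 2 THE MODEL AND THE ALGORITHM

Write $x\prec y$ if $x_k\le y_k$ for all $k$, and let $[x,\infty)=\{y:x\prec y\}$. The algorithm of [1], with the known lower bound $0$ on the outputs, is as follows.

**Monotone Regression Algorithm**

**Step 1.** Minimize $\sum_i(Y_i-\hat f_i)^2$ subject to $\hat f_i\le\hat f_j$ whenever $X_i\prec X_j$.

**Step 2.** Output $\hat f(x)=\max\{\hat f_i:X_i\prec x\}$, where an empty maximum is $0$.

The function $\hat f$ is monotone, takes values in $[0,1]$, and satisfies $\hat f(X_i)=\hat f_i$.

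We consider a sequence of models indexed by $d$, with arbitrary sample sizes $n=n(d)\to\infty$. Limits are taken as $d\to\infty$, and constants do not depend on $d$. All functions are Borel. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the distribution of $X$, while $|\cdot|$ is the Euclidean norm and $\mathbf 1=(1,\dots,1)$. Theorems 1–4 use the following input distribution.

**Assumption.** $X$ has distribution $G=N(0,\Sigma)$, where $\Sigma\mathbf 1=\mathbf 1$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$.

Define

$$S(x)=\frac1{\sqrt d}\sum_{k=1}^dx_k,\qquad \delta=\sqrt{\frac{2\pi}e}\Big(\frac{\sqrt{\det\Sigma}}{n}\Big)^{1/d},\qquad a=\delta\sqrt d,\tag{1}$$

and let $p(b)=2\Phi(b/2)-1$. Under $G$, the score $S=S(X)$ is standard normal.

**Remarks:**

1. The algorithm is unaffected by increasing transformations of the coordinates. Hence the case $\Sigma=I$ covers all inputs with independent, continuously distributed coordinates. For the uniform distribution on $[0,1]^d$, the score is $d^{-1/2}\sum_k\Phi^{-1}(x_k)$.

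2. The condition $\Sigma\mathbf 1=\mathbf 1$ is a choice of units (see [16]). For any positive definite $\Sigma$, the minimizer $u$ of $\frac12u^T\Sigma u-\sum_k\log u_k$ satisfies $u_k(\Sigma u)_k=1$, and we can multiply coordinate $k$ by $u_k$. The eigenvalue condition is imposed after this scaling.

## 3 EXPECTED LABELING NUMBER AND THE LEARNING CURVE

We begin with two propositions on the geometry of the sample, which we need for a slightly wider class of inputs. Call a distribution $H$ *admissible* if it has a density $h$ with respect to $G$ such that

$$\int h^2dG\le C,\qquad h(x)\le Ce^{C|x|}$$

for a constant $C$. Call a vector $v$ a *shift* if $0<v_k\le C/\sqrt d$ for all $k$. Let $\bar v$ be the geometric mean of its coordinates, and put

$$\ell_v(x)=\frac1d\sum_k\frac{x_k}{v_k},\qquad\eta=d^{-1/4}.$$

The main example is $v(b)=b\mathbf 1/\sqrt d$ with $b>0$ bounded. For this shift $\ell_v=S/b$, and $\bar v\le\delta$ exactly when $b\le a$.

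**Proposition 1** *Let $X,X_1,\dots,X_n$ be independent with an admissible distribution, and let $v$ be a shift with $\bar v\le\delta$. With probability $1-o(1)$, every $X_i$ comparable with $X$ satisfies $|\ell_v(X_i)-\ell_v(X)|>1-\eta$.*

Proof: See the Appendix.

So the sample points in a slab $\{s<S\le s+b\}$ with $b<a$ are almost an antichain, and the algorithm can fit them almost freely. The next proposition limits this freedom for all monotone sets at once.

For $I\subset\{1,\dots,n\}$ let $U_I=\bigcup_{i\in I}[X_i,\infty)$. By Step 2, every level set $\{\hat f>t\}$ with $t\ge0$ has this form. Given a shift $v$, let

$$\xi=(1+\eta)(v_1\zeta_1,\dots,v_d\zeta_d),$$

where the $\zeta_k$ are mean-one exponential variables, independent of each other and of everything else. Write $P_n$ for the sample average, and $P$ for the expectation over a fresh triple $(X,Y,\xi)$ with the sample held fixed.

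**Proposition 2** *Let the input distribution be admissible. Uniformly over deterministic weights $w=w(X,Y)\in[0,1]$,*

$$E\max_I\Big(P[w1_{U_I}(X)]-P_n[w1_{U_I}(X)]\Big)=o(1).\tag{2}$$

*If $v$ is a shift with $\bar v\ge\delta$, then also*

$$E\max_I\Big(P_n[w1_{U_I}(X)]-P[w1_{U_I}(X+\xi)]\Big)=o(1).\tag{3}$$

Proof: See the Appendix.

In words, the empirical weight of a level set lies between its true weight and its weight under shifted inputs.

As in [1], let $L(m,X_1,\dots,X_n)$ be the number of order-preserving maps from the sample to $\{1,\dots,m\}$, and let $L(m,n,G)$ be its expectation.

**Theorem 1** *For every fixed $m\ge2$,*

$$L(m,n,G)^{1/n}=1+(m-1)\,p(a)+o(1).$$

*In particular, the expected labeling number is $e^{o(n)}$ if and only if $n^{1/d}/\sqrt d\to\infty$.*

Proof: See the Appendix.

The same function $p$ is the learning curve of the algorithm.

**Theorem 2** *We have*

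$$\sup E\|\hat f-f\|_2^2=p(a)+o(1),$$

*where the supremum is over all conditional distributions of $Y\in[0,1]$ with a monotone regression function. The formula remains true if the supremum is restricted to noiseless $\{0,1\}$-valued concepts.*

Proof: See the Appendix.

**Remark.** For fixed $\epsilon\in(0,1)$, the worst-case error therefore crosses the level $\epsilon$ at

$$n=\sqrt{\det\Sigma}\,\Big((1+o(1))\frac{\pi d}{2e\,z_\epsilon^2}\Big)^{d/2},\qquad z_\epsilon=\Phi^{-1}\Big(\frac{1+\epsilon}2\Big).$$

Dependence among the coordinates enters only through $\det\Sigma$.

One might hope that simple targets, such as functions of one coordinate, are learned sooner. In the presence of noise they are not.

**Theorem 3** *In every model,*

$$E\|\hat f-f\|_1\ge\frac12\sup_sE\big[|\psi|\,1\{s<S\le s+a\}\big]-o(1).\tag{4}$$

*Consequently, if $\liminf E\psi^2>0$, then $E\|\hat f-f\|_2^2\to0$ if and only if $n^{1/d}/\sqrt d\to\infty$.*

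Proof: See the Appendix.

## 4 THE FUNCTION LEARNED AT THE THRESHOLD

Suppose now that $a$ stays between two positive constants. For $r\in\mathbb R$, let $\tau(x,r)$ be the unique solution $t\in[0,1]$ of

$$e^rE[(Y-t)_+\mid X=x]=E[(t-Y)_+\mid X=x].\tag{5}$$

This is the conditional *expectile* of Newey and Powell [17] with odds $e^r$. At $r=0$ it equals $f(x)$.

**Theorem 4** *Suppose that $a$ stays between two positive constants, that $\Pr\{Y>t\mid X=x\}$ is non-decreasing in $x$ for every $t$, and that $\mathrm{Cov}(f(X),S)\to0$. Then*

$$E\|\hat f-g\|_2^2\to0,\qquad\text{where}\quad g(x)=\tau\big(x,\;aS(x)-a^2/2\big).$$

Proof: See the Appendix.

**Remarks:**

1. The condition on $\Pr\{Y>t\mid X=x\}$ holds automatically if $Y\in\{0,1\}$ or if $\psi$ is independent of $X$. The covariance condition holds if $f$ depends on a set $J$ of $o(d)$ coordinates. Indeed, the conditional expectation of $S$ given these coordinates has variance $\mathbf 1^T\Sigma_{JJ}^{-1}\mathbf 1/d\le\kappa|J|/d$.

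2. For $Y\in\{0,1\}$ and $0<f<1$, the limit is given by
$$\log\frac{g}{1-g}=\log\frac f{1-f}+aS-\frac{a^2}2 .$$
If the outputs are fair coin flips independent of the inputs, the algorithm returns approximately $(1+e^{a^2/2-aS})^{-1}$. Two independent samples produce the same spurious function, so replication would not reveal the overfitting.

3. The choice of extension in Step 2 is not the cause. Every monotone $[0,1]$-valued extension of the fitted values is at least $\hat f$. In the coin-flip example, all of them overestimate $f$ on most of $\{S>a/2+1\}$.

## 5 APPLICATION TO GAUSSIAN MIXTURES

We next treat a model whose signal may be spread over all coordinates. Fix $q\in(0,1)$. Let $\Pr\{Y=1\}=q=1-\Pr\{Y=0\}$, and let $X$ have distribution $N(Y\mu,I)$ given $Y$. The regression function is logistic:

$$f_\mu(x)=\frac{qe^{\mu\cdot x-|\mu|^2/2}}{1-q+qe^{\mu\cdot x-|\mu|^2/2}}.$$

It is monotone when all $\mu_k\ge0$. Define $\delta$ and $a$ by (1) with $\Sigma=I$.

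**Theorem 5** *Suppose that all $\mu_k\ge0$, that $|\mu|$ is bounded, and that $a$ stays between two positive constants. Put*

$$\beta_k=\frac{\mu_k+\sqrt{\mu_k^2+4c}}2,$$

*where $c>0$ is the unique number for which $\prod_k(\beta_k-\mu_k)=(2\pi/e)^{d/2}/n$. Then $E\|\hat f-f_\beta\|_2^2\to0$.*

Proof: See the Appendix.

The algorithm thus finds the correct parametric family without being told about it, but returns the wrong parameter. The vector $\beta$ minimizes

$$\frac12|\beta-\mu|^2-c\sum_k\log\beta_k .$$

Overfitting acts as a logarithmic barrier: it inflates every coefficient, and inflates the smallest ones most.

## 6 CONCLUSION

We have determined the growth rate of the expected labeling number and the worst-case learning curve of the Monotone Regression Algorithm as the dimension grows. For the inputs considered here, the subexponential growth that [1] used as a sufficient condition for consistency is also necessary in every noisy model. In the models of Sections 4 and 5, the error at the threshold is asymptotically all bias, and the bias is explicit. Our error terms are additive and vanish slowly with $d$. We make no claim about rates in fixed dimension, or about the order of the error when $a\to0$.

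## 7 APPENDIX

Let $\varphi$ be the density of $G$. By (1),

$$n\varphi(x)=(e\delta)^{-d}\exp\big((d-x^T\Sigma^{-1}x)/2\big).\tag{6}$$

Let $\mathcal T=\{x:|x^T\Sigma^{-1}x-d|\le d^{2/3}\}$. Then $G(\mathcal T)\to1$, and $|x|^2\le2\kappa d$ on $\mathcal T$. An admissible $H$ satisfies $H(A)\le\sqrt{CG(A)}$, so sets of vanishing $G$-measure have vanishing $H$-measure.

Since $\Sigma^{-1}\mathbf 1=\mathbf 1$, the distribution $N(v(b),\Sigma)$ has density $e^{bS-b^2/2}$ with respect to $G$. Its total variation distance from $G$ is therefore $p(b)$.

**Proof of Proposition 1:** Under $G$, the coordinates of $\Sigma^{-1}X$ are centered normal with variance at most $\kappa$. So, discarding an event of probability $o(1)$, we may condition on $X=x$ with $x\in\mathcal T$ and $\max_k|(\Sigma^{-1}x)_k|\le d^{1/6}$.

A point that violates the conclusion has the form $y=x\pm u$, where all $u_k\ge0$ and $\sum_ku_k/v_k\le(1-\eta)d$. These points form two simplices, each of volume

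$$\frac{((1-\eta)d\bar v)^d}{d!}\le\big((1-\eta)e\delta\big)^d.$$

On them $\sum_ku_k\le C\sqrt d$. Hence $h(y)\le e^{O(\sqrt d)}$ and

$$\varphi(y)\le\varphi(x)e^{|u^T\Sigma^{-1}x|}\le\varphi(x)e^{Cd^{2/3}}.$$

By (6), the expected number of sample points in the two simplices is at most $2(1-\eta)^de^{O(d^{2/3})}$. This tends to zero because $\eta d=d^{3/4}$. $\square$

Given $v$, call an index $i$ *good* if $|\ell_v(X_j)-\ell_v(X_i)|>1-\eta$ for every $j\ne i$ with $X_j$ comparable to $X_i$. Otherwise call it *bad*. If $\bar v\le\delta$, Proposition 1 shows that the expected number of bad indices is $o(n)$.

**Proof of Proposition 2:** We use three lemmas. The first is the usual compression bound. The other two supply the compressions needed for (2) and (3).

**Lemma 1** *Let $n_0=o(n)$. For each $I$ with $|I|\le n_0$, let $V_I\subset\mathbb R^d$ be determined by $(X_i)_{i\in I}$. Then $E\max_I|(P_n-P)[w1_{V_I}(X)]|=o(1)$, uniformly in $w$.*

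Proof: Condition on the observations indexed by $I$. By Hoeffding's inequality, the deviation exceeds $\epsilon+n_0/n$ with probability at most $2e^{-2\epsilon^2n}$. There are $e^{o(n)}$ sets $I$. $\square$

**Lemma 2** *Every finite set $A\subset\mathcal T$ has a subset $A'$ with $|A'|\le3d^{-1/16}|A|$ such that*

$$G\Big(\bigcup_{x\in A}[x,\infty)\setminus\bigcup_{x\in A'}[x,\infty)\Big)=o(1),$$

*uniformly in $A$.*

Proof: Let $\nu(y)=|\{x\in A:x\prec y\}|$, $U=\{\nu\ge1\}$ and $D=\{\nu\le d^{1/8}\}$. The set $D$ is closed downward. We first show that $G(U\cap D)=o(1)$.

Put $s=d^{-3/4}$ and fix $x\in A$. Let $W=[x+s\mathbf 1,\infty)\cap D\cap\mathcal T$ and

$$W_k=\{y\in D:\ x_k\le y_k<x_k+s,\ \ y_j\ge x_j+s\text{ for all }j\ne k\}.$$

The sets $W_1,\dots,W_d$ are disjoint subsets of $[x,\infty)\cap D$.

Under $G$, given the other coordinates of $y$, coordinate $k$ is normal with variance $1/(\Sigma^{-1})_{kk}\in[1/\kappa,\kappa]$ and mean

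$$m_k(y)=y_k-(\Sigma^{-1}y)_k/(\Sigma^{-1})_{kk},$$

which does not depend on $y_k$. For $y\in\mathcal T$ we have $\sum_k(x_k-m_k(y))^2\le M^2d/2$, where $M$ depends only on $\kappa$. Thus each point of $W$ belongs to at least $d/2$ of the sets

$$B_k=\{y\in W:|x_k-m_k(y)|\le M\}.$$

Consider a line parallel to axis $k$ that meets $B_k$. Since $D$ is closed downward, the whole segment $x_k\le y_k<x_k+s$ of this line lies in $W_k$. The segment has conditional probability at least $c_0s$, where $c_0>0$ depends only on $\kappa$. Therefore $G(W_k)\ge c_0sG(B_k)$, and

$$G([x,\infty)\cap D)\ge\sum_kG(W_k)\ge\frac{c_0sd}2\,G(W).$$

Summing over $x\in A$ gives

$$G\big((U+s\mathbf 1)\cap D\cap\mathcal T\big)\le\frac2{c_0sd}\int_D\nu\,dG\le\frac2{c_0}d^{-1/8}.$$

Moreover, $U+s\mathbf 1\subset U$ and $G(U)-G(U+s\mathbf 1)\le p(s\sqrt d)=o(1)$. This proves $G(U\cap D)=o(1)$.

Now keep each point of $A$ independently with probability $d^{-1/16}$. A point outside $D$ is left uncovered with probability at most $\exp(-d^{1/16})$. By Markov's inequality, some outcome keeps at most $3d^{-1/16}|A|$ points and leaves uncovered a part of $D^c$ of measure at most $3\exp(-d^{1/16})$. $\square$

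For a finite union $U$ of sets $[x,\infty)$, define

$$U^+=\{x:G([x,\infty)\setminus U)\le d/n\}\supset U.$$

**Lemma 3** *(i) Every index set $J$ has a subset $I$ with $|I|\le n/d$ such that $X_j\in U_I^+$ for all $j\in J$.*

*(ii) If $X$ has an admissible distribution and $v$ is a shift with $\bar v\ge\delta$, then $\Pr\{X\in U^+,\ X+\xi\notin U\}=o(1)$, uniformly over deterministic $U$.*

Proof: (i) Start with $I=\emptyset$. While some $j\in J$ has $X_j\notin U_I^+$, add it to $I$. Each addition raises $G(U_I)$ by more than $d/n$.

(ii) Both $|\Sigma^{-1/2}X|-\sqrt d$ and $|\xi|$ are bounded in probability. Hence the event

$$\mathcal E=\Big\{X+\xi\in\mathcal T,\ \sum_k\zeta_k\ge d-d^{2/3}\Big\}$$

has probability $1-o(1)$. Given $X=x$, the point $y=x+\xi$ lies in $[x,\infty)$ and has density $((1+\eta)\bar v)^{-d}e^{-\sum_k\zeta_k}$. By (6), on $\mathcal E$ this density is at most $(1+\eta)^{-d}e^{2d^{2/3}}n\varphi(y)$. For $x\in U^+$, integrating over $[x,\infty)\setminus U$ gives

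$$\Pr\{X+\xi\notin U,\ \mathcal E\mid X=x\}\le d(1+\eta)^{-d}e^{2d^{2/3}}=o(1).\qquad\square$$

We now prove (2). With probability $1-o(1)$, only $o(n)$ sample points lie outside $\mathcal T$. Given $J$, apply Lemma 2 to the points $X_j\in\mathcal T$ with $j\in J$, and keep all $j\in J$ with $X_j\notin\mathcal T$. This produces $I\subset J$ with $|I|=o(n)$ and $H(U_J\setminus U_I)=o(1)$, uniformly in $J$. Since $U_I\subset U_J$ and $w\ge0$,

$$(P-P_n)[w1_{U_J}(X)]\le(P-P_n)[w1_{U_I}(X)]+o(1).$$

Lemma 1 gives (2).

For (3), enlarge $J$ to contain every $j$ with $X_j\in U_J$, which does not change $U_J$. Take $I\subset J$ from Lemma 3(i). Then $P_n[w1_{U_J}(X)]\le P_n[w1_{U_I^+}(X)]$. By Lemma 3(ii) and the inclusion $U_I\subset U_J$,

$$P[w1_{U_I^+}(X)]\le P[w1_{U_J}(X+\xi)]+o(1).$$

Lemma 1 with $V_I=U_I^+$ gives (3). $\square$

The next lemma shows that the randomness of $\xi$ is absorbed by a Gaussian input.

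**Lemma 4** *Let $v$ be a shift, and let $Z$ be Gaussian with covariance $\Sigma$ and any mean, independent of $\xi$. The total variation distance between $Z+\xi$ and $Z+v$ is $o(1)$.*

Proof: Write $Z$ as the sum of $\kappa^{-1/2}Z_0$, with $Z_0\sim N(0,I)$, and an independent Gaussian vector. It suffices to compare $Z_0+\theta$ with $Z_0$, where $\theta=\sqrt\kappa(\xi-v)$.

Condition on $\max_k\zeta_k\le2\log d$, an event of probability at least $1-1/d$. The $\theta_k$ remain independent. For large $d$ they satisfy $|\theta_k|\le1$, $E\theta_k=O(\eta/\sqrt d)$ and $E\theta_k^2=O(1/d)$. Let $\theta'$ be an independent copy of $\theta$. The likelihood ratio of $Z_0+\theta$ with respect to $Z_0$ has second moment

$$\prod_kEe^{\theta_k\theta_k'}\le\prod_k\big(1+(E\theta_k)^2+(E\theta_k^2)^2\big)=1+O(\eta^2+1/d),$$

where we used $e^t\le1+t+t^2$ for $|t|\le1$. So the likelihood ratio tends to $1$ in $L_2$. $\square$

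In proving Theorems 1–3 we may pass to a subsequence and assume that $a\to a_\infty\in[0,\infty]$. The upper bounds in Theorems 1 and 2 are trivial if $a_\infty=\infty$, and the lower bounds in all three are trivial if $a_\infty=0$. We omit these cases.

**Proof of Theorem 1:** For the upper bound, fix $b>a_\infty$ and take $v=v(b)$. Lemmas 3(ii) and 4 give, uniformly in $U$,

$$G(U^+\setminus U)\le\Pr\{X+\xi\in U\}-G(U)+o(1)\le p(b)+o(1).\tag{7}$$

Given a monotone labeling $\lambda$, apply Lemma 3(i) to each set $\{i:\lambda(X_i)\ge j\}$, $j=2,\dots,m$. We obtain sets $I_j$ of size at most $n/d$ such that

$$X_i\in U_{I_j}\ \Longrightarrow\ \lambda(X_i)\ge j\ \Longrightarrow\ X_i\in U_{I_j}^+ .$$

Counting the labels that remain possible at each point, we get

$$L(m,X_1,\dots,X_n)\le\sum_{I_2,\dots,I_m}\ \prod_{i=1}^n\Big(1+\sum_{j=2}^m1\{X_i\in U_{I_j}^+\setminus U_{I_j}\}\Big).$$

The outer sum has $e^{o(n)}$ terms. In each term, condition on the points indexed by $\bigcup_jI_j$. Their factors contribute at most $m^{mn/d}$. The other factors are independent, with means at most $1+(m-1)p(b)+o(1)$ by (7). Take $n$-th roots and let $b\downarrow a_\infty$.

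For the lower bound, fix $0<b<a_\infty$, take $v=v(b)$, and put

$$B=\{|S|\le(1-\eta)b/2\},\qquad z=1+(m-1)G(B).\tag{8}$$

Let $n_B$ count the sample points in $B$, and let $n_{\rm bad}$ count the bad indices. The good points in $B$ are pairwise incomparable. Any labeling of them extends to the whole sample by the rule of Step 2, with default label $1$. Hence $L(m,X_1,\dots,X_n)\ge m^{n_B-n_{\rm bad}}$.

The distribution $H$ with density $(1+(m-1)1_B)/z$ with respect to $G$ is admissible. Changing measure, then using Jensen's inequality and Proposition 1, we find

$$L(m,n,G)\ge E_G\big[m^{n_B-n_{\rm bad}}\big]=z^nE_H\big[m^{-n_{\rm bad}}\big]\ge z^nm^{-E_H[n_{\rm bad}]}=z^ne^{-o(n)}.$$

Since $G(B)\to p(b)$, letting $b\uparrow a_\infty$ completes the proof. $\square$

For a function $F$ with values in $[0,1]$, define the *shifted risk*

$$R_v(F)=P\big[(Y-F(X+\xi))_+^2+(F(X)-Y)_+^2\big].$$

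**Lemma 5** *If the input distribution is admissible and $v$ is a shift with $\bar v\ge\delta$, then*

$$ER_v(\hat f)\le EP_n(Y-\hat f(X))^2+o(1).$$

Proof: For $u,y\in[0,1]$,

$$(u-y)_+^2=\int_0^12(t-y)_+1\{u>t\}\,dt,\qquad(y-u)_+^2=y^2-\int_0^12(y-t)_+1\{u>t\}\,dt.$$

Each set $\{\hat f>t\}$ is of the form $U_I$. Apply (2) with $w=(t-Y)_+$ and (3) with $w=(Y-t)_+$. The errors are uniform in $t$, so we may integrate. $\square$

**Proof of Theorem 2:** Fix $b>a_\infty$ and take $v=v(b)$. Since $\hat f(X)\le\hat f(X+\xi)$ and $Y\le1$,

$$P(Y-\hat f(X))^2-R_v(\hat f)=P\int_{\hat f(X)}^{\hat f(X+\xi)}2(Y-t)_+\,dt\le P\big[(1-\hat f(X))^2-(1-\hat f(X+\xi))^2\big].$$

The right side is at most the total variation distance between $X$ and $X+\xi$, which is $p(b)+o(1)$ by Lemma 4. The values $f(X_i)$ are feasible in Step 1, so Lemma 5 gives $ER_v(\hat f)\le E\psi^2+o(1)$. Finally,

$$P(Y-\hat f(X))^2=E\psi^2+\|\hat f-f\|_2^2.$$

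Hence $E\|\hat f-f\|_2^2\le p(b)+o(1)$ for every sequence of models. Let $b\downarrow a_\infty$.

For the lower bound, fix $0<b<a_\infty$, take $v=v(b)$ and $B$ as in (8), and let

$$Y=f(X)=1\{S\ge-(1-\eta)b/2\}.$$

Step 1 returns $\hat f_i=Y_i$. If $X\in B$ and $\hat f(X)=1$, then some $X_i\prec X$ also lies in $B$. By Proposition 1, this event has probability $o(1)$. Since $f=1$ on $B$, we get $E\|\hat f-f\|_2^2\ge p(b)-o(1)$. Let $b\uparrow a_\infty$. $\square$

**Proof of Theorem 3:** Fix $0<b<a_\infty$ and take $v=v(b)$. For a real number $s$, let $s'=s+(1-\eta)b$. Write $\psi_i=Y_i-f(X_i)$. Let $J$ consist of all indices with $S(X_i)>s'$, together with all good indices with $s<S(X_i)\le s'$ and $\psi_i>0$.

If $i\in J$ and $X_i\prec X_j$, then $j\in J$. Thus raising the fitted values on $J$ by a common amount preserves feasibility in Step 1, as does adding any constant to all fitted values. Optimality gives

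$$\sum_{i\in J}(Y_i-\hat f_i)\le0,\qquad\sum_{i=1}^n(Y_i-\hat f_i)=0.$$

It follows that

$$\frac1n\sum_{i\in J}\psi_i\le P_n(\hat f-f)_+=P_n(f-\hat f)_++P_n\psi.\tag{9}$$

Since $E[\psi\mid X]=0$, the left side has expectation at least $\frac12E[|\psi|1\{s<S\le s'\}]-o(1)$, uniformly in $s$. For the right side, write

$$(f-\hat f)_+=f-\int_0^11\{f>t\}1\{\hat f>t\}\,dt$$

and apply (2) with $w=1\{f(X)>t\}$. This bounds the expectation of the right side of (9) by $E\|\hat f-f\|_1+o(1)$.

We have proved (4) with $(1-\eta)b$ in place of $a$. If $a_\infty<\infty$, let $b\uparrow a_\infty$ and use the boundedness of the density of $S$. If $a_\infty=\infty$, take $s=-b/2$ and let $b\to\infty$. In both cases (4) follows.

Finally, suppose $\liminf E\psi^2>0$. As $|\psi|\le1$, there is a constant $M$ for which $E[|\psi|1\{|S|\le M\}]$ is eventually bounded away from zero. If $a_\infty>0$, a bounded number of intervals of length $a$ covers $[-M,M]$, so (4) rules out consistency. If $a\to0$, consistency follows from Theorem 2. $\square$

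Theorems 4 and 5 follow by comparing the solution of Step 1 with an explicit feasible solution.

**Lemma 6** *Let the input distribution be admissible, and let $v$ be a shift with $\bar v=\delta$. Let $g\le g^+$ be deterministic functions with values in $[0,1]$. Suppose that $g^+(x)\le g(y)$ whenever $x\prec y$ and $\ell_v(y)-\ell_v(x)>1-\eta$. Then*

$$ER_v(\hat f)\le E\big[(Y-g^+(X))_+^2+(g(X)-Y)_+^2\big]+o(1).\tag{10}$$

Proof: To each good index $i$, assign the point of $[g(X_i),g^+(X_i)]$ nearest to $Y_i$. By hypothesis, these values satisfy all constraints among the good indices. Extend them to the bad indices by the rule of Step 2. The squared residual at a good index is $(Y_i-g^+(X_i))_+^2+(g(X_i)-Y_i)_+^2$, and at a bad index it is at most $1$. The solution of Step 1 does at least as well. Apply Proposition 1 and Lemma 5. $\square$

**Proof of Theorem 4:** Take $v=v(a)$, so that $\bar v=\delta$. We first show that

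$$E[f(X+v)-f(X)]\to0.\tag{11}$$

Because $\Sigma\mathbf 1=\mathbf 1$, the vector $X^\perp=X-S\mathbf 1/\sqrt d$ is independent of $S$. The function $\bar f(s)=Ef(X^\perp+s\mathbf 1/\sqrt d)$ is non-decreasing. For each fixed $M>0$,

$$\mathrm{Cov}(f(X),S)=E\big[S(\bar f(S)-\bar f(-S))1\{S>0\}\big]\ge M\Phi(-M)\big(\bar f(M)-\bar f(-M)\big).$$

So $\bar f(M)-\bar f(-M)\to0$. The left side of (11) equals $E[\bar f(S+a)-\bar f(S)]$, and (11) follows.

Next we record some continuity properties. Let $Q(x,t)=E[(Y-t)_+^2\mid X=x]$, which is $2$-Lipschitz in $t\in[0,1]$. For $x\prec x'$, the outputs at $x$ and $x'$ can be coupled so that the second is at least the first. Their mean difference is $f(x')-f(x)$. Hence

$$0\le Q(x',t)-Q(x,t)\le2(f(x')-f(x)).\tag{12}$$

The left side of (5) minus its right side decreases in $t$ at rate at least $\min(1,e^r)$. Replacing $x$ by $x'$ raises this difference by an amount between $0$ and $\max(1,e^r)(f(x')-f(x))$. At $t=\tau(x,r)$, both sides of (5) are at most $\min(1,e^r)$, so replacing $r$ by $r'\ge r$ raises the difference there by at most $(e^{r'-r}-1)\min(1,e^r)$. Therefore

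$$0\le\tau(x',r)-\tau(x,r)\le e^{|r|}(f(x')-f(x)),\qquad0\le\tau(x,r')-\tau(x,r)\le e^{r'-r}-1.\tag{13}$$

Let $\Lambda=e^{aS-a^2/2}$ be the density of $X+v$ with respect to $G$, and put

$$\tilde R(F)=P\big[\Lambda(X)(Y-F(X))_+^2+(F(X)-Y)_+^2\big].$$

Given $X=x$, the expected integrand is a strongly convex function of $F(x)$. By (5), it is minimized at $g(x)$. Thus

$$\tilde R(F)-\tilde R(g)\ge\int\min(1,\Lambda)(F-g)^2dG.\tag{14}$$

By (12), Lemma 4 and (11), uniformly in $F$,

$$\begin{aligned}PQ(X,F(X+\xi))&\ge PQ(X+\xi,F(X+\xi))-2P[f(X+\xi)-f(X)]\\&=P[\Lambda(X)Q(X,F(X))]+o(1).\end{aligned}$$

In other words,

$$\tilde R(F)\le R_v(F)+o(1).\tag{15}$$

Now let $g^+(x)=\tau(x,\,aS(x)+a^2/2-\eta a^2)$. Since $\tau$ is non-decreasing in both arguments and $\ell_v=S/a$, the pair $g,g^+$ satisfies the hypotheses of Lemma 6. We also have $g(x+v)=\tau(x+v,\,aS(x)+a^2/2)$. By (11) and (13), $g(X+v)-g^+(X)\to0$ in probability, and hence in mean. Using (12) again,

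$$EQ(X,g^+(X))\le EQ(X+v,g(X+v))+o(1)=E[\Lambda(X)Q(X,g(X))]+o(1).$$

So (10) gives $ER_v(\hat f)\le\tilde R(g)+o(1)$. Together with (14) and (15), this yields

$$E\int\min(1,\Lambda)(\hat f-g)^2dG\to0.$$

The theorem follows, because $\log\Lambda$ is bounded in probability and $|\hat f-g|\le1$. $\square$

**Proof of Theorem 5:** The input distribution $H$ has density $1-q+qe^{\mu\cdot x-|\mu|^2/2}$ with respect to $G=N(0,I)$, so it is admissible.

Put $v=\beta-\mu$. Each $v_k$ increases continuously from $0$ to $\infty$ with $c$. So $c$ is well defined, and its definition says that $\bar v=\delta$. We have $v_k\beta_k=c$ and $v_k\le\sqrt c$. By the inequality of arithmetic and geometric means,

$$c=\delta\Big(\prod_k\beta_k\Big)^{1/d}\le\delta\Big(\frac{|\mu|}{\sqrt d}+\sqrt c\Big).$$

Hence $cd\le a(|\mu|+\sqrt{cd})$. It follows that $c=O(1/d)$, and so $v$ is a shift.

Let $g=f_\beta$ and $g^+(x)=g(x+(1-\eta)v)$. Since $\beta\cdot x=cd\,\ell_v(x)$, the function $g$ is an increasing function of $\ell_v$. As $\ell_v(v)=1$, the hypotheses of Lemma 6 hold.

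With $Z\sim N(0,I)$, put

$$\tilde R(F)=qE_Z(1-F(Z+\beta))^2+(1-q)E_ZF(Z)^2.$$

Lemma 4 gives $R_v(F)=\tilde R(F)+o(1)$, uniformly in $F$. The right side of (10) is $\tilde R(g)+o(1)$, because $\eta|v|\to0$. Therefore $E\tilde R(\hat f)\le\tilde R(g)+o(1)$.

The functional $\tilde R$ is the ordinary squared risk in the mixture model with parameter $\beta$, whose regression function is $g$. The input distribution of that model is at least $(1-q)G$, so

$$\tilde R(\hat f)-\tilde R(g)\ge(1-q)\int(\hat f-g)^2dG.$$

Thus $E\int(\hat f-g)^2dG\to0$. By the Cauchy–Schwarz inequality, the same holds with $H$ in place of $G$. $\square$
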